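\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\newcommand{\FLE}{\texttt{Full-Low Evaluation}}
\newcommand{\FullEval}{\texttt{Full-Eval}}
\newcommand{\LowEval}{\texttt{Low-Eval}}
\newcommand{\ISF}{\mathcal{I}_{SF}}
\newcommand{\IUL}{\mathcal{I}_{UL}}

\begin{document}

\title{A short convergence proof for full-low evaluation methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main convergence theorem for the
\FLE{} methods of Berahas, Sohab, and Vicente, which alternate between a line
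search and direct search. The theorem provides a Clarke stationary limit point
when the approximate gradients stay away from zero and the polling directions are
asymptotically dense.

The original analysis follows the direct-search stepsize through four classes of
iterations. We show that a single fact about the line searches is enough: they
cannot postpone polling forever. The rest of the proof consists of two
inequalities about the polls. The argument also gives more, since the assumption
on the approximate gradients can be dropped from any run that polls infinitely
often. A compact derivation of the rate in the smooth case, with the original
constant, is included.
\end{abstract}

\section{Introduction}

Derivative-free optimization methods~\cite{CSV,DRRZ} minimize a function using its
values alone. Line searches along approximate gradients tend to be fast on smooth
functions, whereas direct search retains guarantees on non-smooth ones. The \FLE{}
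methods of Berahas, Sohab, and Vicente~\cite{BSV} switch between the two, and were
later extended to linear constraints by Royer, Sohab, and Vicente~\cite{RSV}.

The problem of interest here is
\begin{equation}
\min_{x\in\mathbb{R}^n} \; f(x),
\end{equation}
with $f:\mathbb{R}^n\to\mathbb{R}$. Two theorems are proved in~\cite{BSV}.
Theorem~3.1 there is a sublinear rate for smooth~$f$. Theorem~3.2, which its
authors call the main theorem, asserts Clarke stationarity for non-smooth~$f$, at a
limit point whose existence is their Lemma~3.2. Our subject is the main theorem
together with that lemma. We also prove the rate, so that both theorems are covered.

\subsection{Strengths and limitations of the current proofs}

The non-smooth analysis of direct search has two stages. One first finds a
convergent subsequence of unsuccessful iterations with vanishing stepsizes, which
under sufficient decrease is classical~\cite{CSV,KLT}. One then reads the rejected
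trial points as lower bounds on difference quotients, an idea of Audet and
Dennis~\cite{AD1,AD2} (see~\cite{VC} for the sufficient decrease setting).

For plain direct search, the shortest treatment we know is that of Kungurtsev,
Rinaldi, and Zeffiro~\cite[Theorems~3.1 and~4.1]{KRZ}. Its first stage rests on the
observation that only finitely many successful steps can have a stepsize above a
given threshold, used earlier for trust regions by Bandeira, Scheinberg, and
Vicente~\cite{BaSV}. Its second stage fixes the target direction before choosing a
subsequence, as do Fasano, Liuzzi, Lucidi, and Rinaldi~\cite{FLLR}. In that setting,
every iteration either decreases~$f$ by a forcing function of the stepsize or
shrinks the stepsize. The line searches of a \FLE{} method do not follow this
pattern: they are accepted by a different test, and they leave the direct-search
stepsize unchanged even when they fail.

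The proof in~\cite{BSV} deals with this by fitting the line searches into the
direct-search accounting. It derives a forcing-type decrease for each successful
line search, which is why it needs a lower bound on all the corresponding
approximate gradients. It then sums two series, treats the unsuccessful line
searches, and traces each unsuccessful direct-search iteration back to the last
iteration of another class. Stationarity is obtained along the refining directions
and extended to the others by continuity of the Clarke derivative.

\subsection{A proof that follows only the polls}

Call a direct-search iteration a \emph{poll}. Our point is that the line searches
need not enter the accounting. The direct-search stepsize changes only at polls,
and it tends to zero as soon as there are infinitely many of them, whatever descent
steps are taken in between. The line search must therefore be examined only in the
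event that polling stops. In that event the stepsize is constant, and a
contradiction is immediate.

What remains is a one-step contraction, \eqref{eq:contract}, and a bound on a
difference quotient, \eqref{eq:quotient}. The series, the four classes of
iterations, the backward tracing, and the continuity of the Clarke derivative all
disappear. We do not claim the ideas behind the two inequalities. The first is the
threshold observation of~\cite{BaSV,KRZ} written as a recursion, and the second is
the estimate of~\cite{AD2,VC} arranged as in~\cite{FLLR,KRZ}. Some argument of this
kind is unavoidable, because plain direct search is a special case of the
framework. The contribution is the separation of the two iteration types. It reduces
the extra work caused by the hybrid to three sentences, and it proves the theorem
under a weaker hypothesis.

\subsection{Structure of the paper and notation}

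Section~\ref{sec:methods} recalls the methods. Section~\ref{sec:smooth} treats the
smooth case, and Section~\ref{sec:nonsmooth} proves the main theorem.
Section~\ref{sec:scaling} shows that a normalization of the polling directions,
used tacitly in~\cite{BSV}, cannot be omitted. Section~\ref{sec:conclusions}
contains final comments.

We write $\ISF$ for the set of successful \FullEval{} iterations and $\IUL$ for the
set of unsuccessful \LowEval{} iterations. The decrease at iteration~$k$ is
$\Delta_k=f(x_k)-f(x_{k+1})$, and $\|\cdot\|$ is the Euclidean norm.

\section{Full-low evaluation methods}
\label{sec:methods}

The framework of~\cite{BSV} depends on constants $c,\tau,\theta\in(0,1)$,
$\lambda\geq1$, and $\bar\beta,\gamma>0$, and on a forcing function
$\rho:(0,\infty)\to(0,\infty)$. A run starts from $x_0\in\mathbb{R}^n$ and
$\alpha_0>0$ with a \FullEval{} iteration.

A \FullEval{} iteration backtracks along a direction~$p_k$, built from an
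approximate gradient~$g_k$, in search of a stepsize~$\beta$ with
\begin{equation}\label{eq:armijo}
f(x_k+\beta p_k)\;\leq\;f(x_k)+c\,\beta\,g_k^\top p_k .
\end{equation}
It only tries stepsizes that satisfy
\begin{equation}\label{eq:switch}
\beta\;\geq\;\gamma\rho(\alpha_k).
\end{equation}

\begin{algorithm}[H]
\caption{\FullEval{} iteration (line search)}
\begin{algorithmic}[1]
\State Compute $g_k$ and $p_k$, and set $\alpha_{k+1}=\alpha_k$.
\State Try $\beta=\bar\beta,\tau\bar\beta,\tau^2\bar\beta,\ldots$ in turn, for as
long as \eqref{eq:switch} holds.
\State \textbf{If} a trial satisfies \eqref{eq:armijo} (success), call the first one
$\beta_k$ and set $x_{k+1}=x_k+\beta_kp_k$. The next iteration is \FullEval{}.
\State \textbf{Else} set $x_{k+1}=x_k$. The next iteration is \LowEval{}.
\end{algorithmic}
\end{algorithm}

A \LowEval{} iteration looks in a finite set for a direction~$d$ with
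\begin{equation}\label{eq:poll}
f(x_k+\alpha_kd)\;\leq\;f(x_k)-\rho(\alpha_k).
\end{equation}

\begin{algorithm}[H]
\caption{\LowEval{} iteration (poll)}
\begin{algorithmic}[1]
\State Choose a finite set $D_k$ of non-zero vectors.
\State \textbf{If} some $d\in D_k$ satisfies \eqref{eq:poll} (success), set
$x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\lambda\alpha_k$.
\State \textbf{Else} set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.
\State Choose the type of the next iteration by any rule.
\end{algorithmic}
\end{algorithm}

\section{Convergence and rates of convergence}

Assumptions~3.1--3.5 and the two theorems below are numbered as their counterparts
in~\cite{BSV}. No result of that paper is used.

\subsection{The rate in the smooth case}
\label{sec:smooth}

The first two assumptions are needed in this subsection only.

\begin{assumption}\label{ass:lip}
The gradient $\nabla f$ exists and is $L$-Lipschitz on $\mathbb{R}^n$.
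\end{assumption}

\begin{assumption}\label{ass:grad}
For some $u_g>0$ and all $k\in\ISF$,
$\|\nabla f(x_k)-g_k\|\leq u_g\beta_k\|g_k\|$.
\end{assumption}

The third one, on the line-search directions, is common to both theorems.

\begin{assumption}\label{ass:dir}
For some $\kappa,u_p>0$ and all $k\in\ISF$,
\[
-g_k^\top p_k\;\geq\;\kappa\|g_k\|\|p_k\|
\qquad\text{and}\qquad
\|g_k\|\;\leq\;u_p\|p_k\| .
\]
\end{assumption}

Inserting these two bounds in~\eqref{eq:armijo} gives
\begin{equation}\label{eq:decrease}
\Delta_k\;\geq\;c\kappa\,\beta_k\|p_k\|\|g_k\|
\;\geq\;\frac{c\kappa}{u_p}\,\beta_k\|g_k\|^2,
\qquad k\in\ISF .
\end{equation}
In particular, no iteration of either type increases~$f$. The rate follows by the
usual backtracking argument (see~\cite{NW} and~\cite{BSV}), which we shorten by
bounding the length of the last rejected step instead of the stepsize.

\begin{theorem}\label{th:smooth}
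Let Assumptions~\ref{ass:lip}--\ref{ass:dir} hold and let $f\geq f_{low}$. Whenever
$ns_k=|\ISF\cap\{0,\ldots,k-1\}|$ is positive,
\[
\min_{0\leq i<k}\|\nabla f(x_i)\|\;\leq\;
(1+\bar\beta u_g)\sqrt{\frac{f(x_0)-f_{low}}{M\,ns_k}},
\qquad
M=c\min\left\{\frac{\bar\beta\kappa}{u_p},
\frac{2\tau\kappa^2(1-c)}{2u_gu_p+L}\right\}.
\]
\end{theorem}

\begin{proof}
We claim that $\Delta_i\geq M\|g_i\|^2$ for $i\in\ISF$. If $\beta_i=\bar\beta$, this
follows from~\eqref{eq:decrease}. If not, the step $s=(\beta_i/\tau)p_i$ was
rejected. Since $\|\nabla f(x_i)-g_i\|\leq u_gu_p\|s\|$ and $\nabla f$ is
$L$-Lipschitz,
\[
c\,g_i^\top s\;<\;f(x_i+s)-f(x_i)\;\leq\;g_i^\top s+(u_gu_p+L/2)\|s\|^2 .
\]
As $-g_i^\top s\geq\kappa\|g_i\|\|s\|$, we get
$\|s\|>2\kappa(1-c)\|g_i\|/(2u_gu_p+L)$. The first inequality
in~\eqref{eq:decrease} reads $\Delta_i\geq c\kappa\tau\|s\|\|g_i\|$, and the claim
follows. Finally, $\|\nabla f(x_i)\|\leq(1+\bar\beta u_g)\|g_i\|$ for $i\in\ISF$, so
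\[
f(x_0)-f_{low}\;\geq\;\sum_{i<k}\Delta_i\;\geq\;
\frac{M\,ns_k}{(1+\bar\beta u_g)^2}\,\min_{0\leq i<k}\|\nabla f(x_i)\|^2 ,
\]
which is the stated bound.
\end{proof}

\subsection{Stationarity in the non-smooth case}
\label{sec:nonsmooth}

Of the preceding subsection we keep only Assumption~\ref{ass:dir} and its
consequence~\eqref{eq:decrease}. The main theorem of~\cite{BSV} concerns runs in
which the line searches do not make the approximate gradient small.

\begin{assumption}\label{ass:fail}
For some $\epsilon_g>0$ and all $k\in\ISF$, $\|g_k\|>\epsilon_g$.
\end{assumption}

The forcing function is subject to the customary conditions.

\begin{assumption}\label{ass:rho}
The function $\rho$ is non-decreasing, and $\rho(\alpha)/\alpha\to0$ as
$\alpha\downarrow0$.
\end{assumption}

The proof in~\cite{BSV} identifies each polling direction with its normalization,
and thus takes the directions to be unit vectors, as they are in the implementation
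there. We make this convention explicit, in a weaker form.

\begin{assumption}\label{ass:scale}
If $\alpha_k\to0$ along a subsequence of polls and $d_k\in D_k$, then the lengths
$\ell_k=\alpha_k\|d_k\|$ satisfy $\ell_k\to0$ and $\rho(\alpha_k)/\ell_k\to0$ along
that subsequence.
\end{assumption}

For unit directions this adds nothing to Assumption~\ref{ass:rho}. The same is true
under the standard requirement that their norms be bounded above and away from
zero~\cite{DRRZ}. For directions of unrestricted length the theorem is false
(Proposition~\ref{prop:scale}).

When $f$ is Lipschitz near~$x$, its Clarke derivative~\cite{Clarke} is
\[
f^\circ(x;d)\;=\;\limsup_{y\to x,\;t\downarrow0}\frac{f(y+td)-f(y)}{t}.
\]
For an infinite set $\mathcal{K}$ of polls, the limit points of the normalized
polling directions form the closed set
\[
R(\mathcal{K})\;=\;\bigcap_{m\geq0}\operatorname{cl}
\bigl\{\,d/\|d\| \;:\; d\in D_k,\ k\in\mathcal{K},\ k\geq m\,\bigr\}.
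\]
The following statement contains both Lemma~3.2 and Theorem~3.2 of~\cite{BSV}.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:dir}--\ref{ass:scale} hold, with $\{x_k\}$ bounded and
$\{f(x_k)\}$ bounded below. Then $\alpha_k\to0$, and there is an infinite set
$\mathcal{K}\subset\IUL$ along which $x_k$ converges to a point~$x_*$.

For any such $\mathcal{K}$ and $x_*$, if $f$ is Lipschitz near $x_*$ and
$R(\mathcal{K})$ is dense in the unit sphere, then $f^\circ(x_*;d)\geq0$ for all
$d\in\mathbb{R}^n$.
\end{theorem}

\begin{proof}
The values $f(x_k)$ are non-increasing and bounded below, so $\Delta_k\to0$.

\smallskip
\emph{1. Polling never stops.} Suppose that it does. Since a failed line search is
followed by a poll, all late iterations then lie in $\ISF$ and share one value
$\alpha_k=\alpha$. By~\eqref{eq:switch} and~\eqref{eq:decrease}, they satisfy
$\Delta_k\geq(c\kappa/u_p)\gamma\rho(\alpha)\|g_k\|^2$, whence $g_k\to0$, against
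Assumption~\ref{ass:fail}.

\smallskip
\emph{2. The polls contract the stepsize.} Given $\varepsilon>0$, take $k_0$ such
that $\Delta_k<\rho(\varepsilon)$ for $k\geq k_0$. A successful poll $k\geq k_0$ has
$\rho(\alpha_k)\leq\Delta_k<\rho(\varepsilon)$, and so $\alpha_k<\varepsilon$. Hence
every poll $k\geq k_0$ satisfies
\begin{equation}\label{eq:contract}
\alpha_{k+1}\;\leq\;\max\{\theta\alpha_k,\;\lambda\varepsilon\}.
\end{equation}
Nothing else changes the stepsize, so after $j$ such polls it is at most
$\max\{\theta^j\alpha_{k_0},\lambda\varepsilon\}$. Thus $\alpha_k\to0$. Only failed
polls reduce $\alpha_k$, so $\IUL$ is infinite, and the boundedness of $\{x_k\}$
provides $\mathcal{K}$ and~$x_*$.

\smallskip
\emph{3. The failed polls give stationarity.} By positive homogeneity we may take
$\|d\|=1$. Being closed and dense, $R(\mathcal{K})$ contains~$d$, so
$v_k=d_k/\|d_k\|\to d$ for some $d_k\in D_k$ along a subsequence of~$\mathcal{K}$.
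With $\ell_k=\alpha_k\|d_k\|$, the point $x_k+\ell_kv_k$ failed the
test~\eqref{eq:poll}. Let $L_*$ be a Lipschitz constant of $f$ near~$x_*$. Since
$x_k\to x_*$ and $\ell_k\to0$, for large $k$ in the subsequence we have
\begin{equation}\label{eq:quotient}
\begin{aligned}
\frac{f(x_k+\ell_kd)-f(x_k)}{\ell_k}
&\;\geq\;\frac{f(x_k+\ell_kv_k)-f(x_k)}{\ell_k}-L_*\|v_k-d\|\\
&\;>\;-\frac{\rho(\alpha_k)}{\ell_k}-L_*\|v_k-d\| .
\end{aligned}
\end{equation}
The last expression tends to zero, and therefore $f^\circ(x_*;d)\geq0$.
\end{proof}

The lower bound on $\{f(x_k)\}$ is not an additional restriction. It is invoked in
the proof of~\cite[Lemma~3.2]{BSV}. Moreover, by monotonicity it holds whenever $f$
is continuous at one limit point of the iterates, and so in particular when $f$ is
Lipschitz near~$x_*$.

\begin{remark}\label{rem:stronger}
Assumption~\ref{ass:fail} was used only to conclude Step~1. Without it, the same
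proof yields a dichotomy: either the run ends in an unbroken sequence of successful
line searches with $g_k\to0$, or it polls infinitely often and all the conclusions
of Theorem~\ref{th:main} hold. The second case includes runs with infinitely many
polls and $\liminf_{k\in\ISF}\|g_k\|=0$, which the theorem in~\cite{BSV} excludes.
\end{remark}

\subsection{More on the non-smooth case (length of the polling directions)}
\label{sec:scaling}

It remains to justify the presence of Assumption~\ref{ass:scale}. A poll can fail
merely because its steps are far too short or far too long, and it then says
nothing about stationarity.

\begin{proposition}\label{prop:scale}
Theorem~\ref{th:main} becomes false if either of the two limits required in
Assumption~\ref{ass:scale} is omitted.
\end{proposition}

\begin{proof}
Take $n=1$, $f(x)=|x|$, $x_0=1$, and $\rho(\alpha)=\alpha^2$, and use $g_k=-1$ and
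$p_k=1$ in every line search. Assumptions~\ref{ass:dir}--\ref{ass:rho} hold, and
every line search from the point~$1$ fails.

If $D_k=\{\pm\alpha_k/2\}$, a poll can decrease $f$ by at most
$\alpha_k^2/2<\rho(\alpha_k)$. If $D_k=\{\pm3/\alpha_k\}$, the points polled
from~$1$ are $4$ and $-2$. With either choice all polls fail, so $x_k=1$ for all~$k$,
$\alpha_k\to0$, and $R(\IUL)=\{-1,1\}$ is the whole unit sphere. Yet
$f^\circ(1;-1)=-1$. The first choice satisfies $\ell_k\to0$, and the second
satisfies $\rho(\alpha_k)/\ell_k\to0$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusions}

In the non-smooth theory of \FLE{} methods, the switching
condition~\eqref{eq:switch} and the lower bound on the approximate gradients serve
one purpose, which is to make the method poll infinitely often. Once this is
isolated, the main theorem follows from~\eqref{eq:contract}
and~\eqref{eq:quotient}.

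Steps~2 and~3 of the proof ask of a \FullEval{} iteration only that it not
increase~$f$ and not alter~$\alpha_k$. They therefore apply unchanged when the line
search is replaced by another descent procedure, such as the trust-region step
suggested in~\cite{BSV}, provided that polling never stops. The density of
$R(\mathcal{K})$ remains a hypothesis on the run, as it is in~\cite{BSV}, and we
make no claim that a particular rule for generating directions ensures it.

\end{document}
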